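\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ow}{\mathrm{OWA}_{\pmb{w}}}
\newcommand{\Ov}{\mathrm{OWA}_{\pmb{v}}}
\newcommand{\one}{\pmb{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Optimal aggregation of objectives in combinatorial optimization problems with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an Ordered Weighted Average (OWA) of $K$ linear cost functions with nonincreasing weights. Chassein, Goerigk, Kasperski and Zieli\'nski showed that solving one instance with $m=K/\ell$ aggregated objectives gives a $\rho\ell$-approximation, where $\rho\le 1$ depends on the weights. We propose a randomized aggregation of the same size. Its ratio never exceeds $\rho\ell$, and its expected ratio is at most $\gamma+\sqrt{2\gamma\ln(em)}+\frac12\ln(em)$, where $\gamma$ is $K$ times the average of the $m$ largest weights. For some weights this lowers the guarantee from $\Omega(\sqrt K)$ to $O(\log K/\log\log K)$. For every weight vector and every group size, the method is optimal up to an absolute constant factor among all algorithms that access the feasible set through at most $e^{\sqrt m/40}$ adaptively chosen instances with $m$ objectives. To beat $\gamma$, the number of such instances must be exponential in the number of variables.
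\end{abstract}

\textbf{Keywords:} ordered weighted averaging; scenario aggregation; robust optimization; randomized algorithms; oracle lower bounds

\section{Introduction}

Uncertain costs in a combinatorial optimization problem are often described by a list of $K$ scenarios, each of which defines a linear objective. The \emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88} evaluates a solution by sorting its $K$ costs and taking a weighted sum. Nonincreasing weights $w_1\ge\dots\ge w_K$ express risk aversion. They cover the maximum, the average, the average of the $p$ largest costs (the $p$-centra criterion), and all mixtures of these. The resulting problem is usually NP-hard, and its mixed integer formulations grow quickly with $K$. It is therefore useful to know how much accuracy must be given up to work with fewer objectives.

Kasperski and Zieli\'nski~\cite{KZ15} obtained the ratio $w_1K$ from a single objective. Chassein and Goerigk~\cite{CG18} aggregated groups of scenarios in min-max problems. Chassein, Goerigk, Kasperski and Zieli\'nski~\cite{CGKZ18} generalized both guarantees. They average the costs and add up the weights in $m$ groups of size $\ell=K/m$, and prove the ratio $\rho\ell$, where
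\[
\rho=\max_{1\le k\le m}\frac{w_1+\dots+w_k}{w_1+\dots+w_{k\ell}}.
\]
Baak et al.~\cite{BGKZ25} carried this bound over to regrets. They also obtained guarantees for particular problems from algorithms for $p$-norm minimization. For the min-max criterion, Goerigk and Khosravi~\cite{GK23} choose the reduced scenarios so as to optimize an instance-dependent guarantee. To our knowledge, $\rho\ell$ has remained the best general guarantee for a reduction of OWA to $m$ objectives.

In this paper we improve this guarantee and determine the best possible one up to a constant factor. We make two changes to the method of~\cite{CGKZ18}: the groups are drawn at random, and the reduced problem keeps the $m$ largest weights. The expected ratio is bounded by an explicit number $\Lambda$, which satisfies
\[
\gamma\le\Lambda\le\min\Big\{\rho\ell,\ \gamma+\sqrt{2\gamma\ln(em)}+\tfrac12\ln(em)\Big\},
\qquad\text{where}\quad \gamma=K\,\frac{w_1+\dots+w_m}{m}.
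\]
Thus, up to the logarithmic terms, only the term $k=m$ in the definition of $\rho$ matters. The gain can be nearly $\sqrt K$, already for mixtures of the maximum and the average. A deterministic variant attains the ratio $O(\gamma m^{\delta})$, for any fixed $\delta>0$, by solving polynomially many reduced instances.

We then show that no other way of using a solver for $m$ objectives is substantially better. Our lower bounds hold for each weight vector and allow arbitrary nonnegative costs in the reduced instances, chosen adaptively and at random. With at most $e^{\sqrt m/40}$ instances the ratio is $\Omega(\Lambda)$, and with a number of instances subexponential in the number of variables it is at least $\gamma$. For the maximum and the $p$-centra criteria we have $\gamma=\rho\ell$. There our method gains nothing, and the lower bound shows that nothing can be gained. An earlier oracle lower bound, for min-max problems and a single-objective solver, is due to Buchheim~\cite{B20}.

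Several of our tools are known. A random surrogate that never underestimates, and is accurate in expectation, is the principle behind probabilistic tree embeddings~\cite{B96}. Summing over random groups is the basic step of the Count-Min sketch~\cite{CM05}. Expected ordered norms of random vectors are studied in~\cite{IS20}, and the formula for $\Lambda$ is a finite relative of the criterion of Astashkin and Sukochev~\cite{AS05} for the Kruglov property of Lorentz spaces. One step of our lower bound uses an alteration rule for packing programs from~\cite{CQT20}.

Section~\ref{sec1} fixes the notation and recalls the known guarantee. Section~\ref{sec2} presents the new aggregation and its deterministic variant. Section~\ref{sec3} contains the lower bounds.

\section{Problem formulation}
\label{sec1}

Let $\X\subseteq\{0,1\}^n$ be a set of feasible solutions, let $\pmb c_1,\dots,\pmb c_K\in\R^n_+$, and put $\pmb F(\pmb x)=(\pmb c_1^T\pmb x,\dots,\pmb c_K^T\pmb x)$. We write $[K]=\{1,\dots,K\}$, $\one_S$ for the characteristic vector of a set $S$, and $\one$ for the all-ones vector. Throughout, a \emph{weight vector} is nonnegative and nonincreasing, and its components sum to one. If $\pmb a\in\R^K_+$ has the sorted components $a_{(1)}\ge\dots\ge a_{(K)}$, then $\Ow(\pmb a)=\sum_{k\in[K]}w_ka_{(k)}$. A shorter vector is first padded with zeros. The problem under study is
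\[
\textsc{OWA}~\mathcal P:\qquad \mathrm{OPT}=\min_{\pmb x\in\X}\Ow(\pmb F(\pmb x)).
\]

The value $\Ow(\pmb a)$ is the largest inner product of $\pmb a$ with a permutation of $\pmb w$. Hence $\Ow$ is monotone, subadditive and positively homogeneous. Put $W(0)=0$ and $W(k)=w_1+\dots+w_k$. Extend $W$ linearly between consecutive integers, and by $W(z)=1$ for $z\ge K$. Then $W$ is concave and nondecreasing, and
\[
W(z)\le w_1z,\qquad W(\theta z)\ge\theta W(z)\quad(\theta\in[0,1]),\qquad W(k)\ge k/K\quad(k\in[K]).
\]
Summation by parts, with $a_{(K+1)}=0$, gives
\begin{equation}
\label{layer}
\Ow(\pmb a)=\sum_{k\in[K]}(a_{(k)}-a_{(k+1)})W(k)=\int_0^\infty W(|\{i:a_i>z\}|)\,dz.
\end{equation}
For an integer vector the integral equals $\sum_{j\ge1}W(|\{i:a_i\ge j\}|)$. The function associated in the same way with a weight vector $\pmb v$ is denoted by $V$.

We assume that $K=m\ell$ for positive integers $m$ and $\ell$. As in~\cite{CGKZ18}, this can be arranged by appending zero objectives with zero weights. Define
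\[
\rho=\max_{k\in[m]}\frac{W(k)}{W(k\ell)}\le 1,\qquad \gamma=\ell\,W(m)\ge1,\qquad L=1+\ln m.
\]
The $\ell$-\textsc{Aggregation Algorithm} of~\cite{CGKZ18} replaces each block of $\ell$ consecutive cost vectors by its average and each block of $\ell$ consecutive weights by its sum. The main theorem of~\cite{CGKZ18} states that an optimal solution of this reduced instance has value at most $\rho\ell\cdot\mathrm{OPT}$ in the original one.

\section{Random aggregation}
\label{sec2}

A reduced objective must not underestimate any solution, since the solver may pick that solution. It has to be accurate, however, only at one optimal solution. In this section we secure the first property by the choice of weights and the second by randomization.

\subsection{Auxiliary results}

For a map $h:[K]\to[m]$ and $\pmb a\in\R_+^K$, let $\pmb a^h\in\R_+^m$ be the vector of group sums, $a^h_r=\sum_{i:h(i)=r}a_i$. We call $h$ \emph{balanced} if every group $h^{-1}(r)$ has $\ell$ elements. The first lemma is a form of~\cite[Lemma~2]{CGKZ18}. It holds in any dimension and for any number of groups.

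\begin{lemma}
\label{lemmerge}
For every map $h$ and every $\pmb a\ge\pmb 0$ we have $\Ow(\pmb a)\le\Ow(\pmb a^h)$.
\end{lemma}
\begin{proof}
The $k$ largest components of $\pmb a$ lie in at most $k$ groups. So their sum is at most the sum of the $k$ largest components of $\pmb a^h$. Multiply these inequalities by $w_k-w_{k+1}\ge0$, where $w_{K+1}=0$, and add them.
\end{proof}

\begin{lemma}
\label{lemind}
Let $\varphi:\R^K_+\to\R_+$ be subadditive and positively homogeneous. If $\varphi(\one_S)\le D\,W(|S|)$ for all nonempty $S\subseteq[K]$, then $\varphi(\pmb a)\le D\cdot\Ow(\pmb a)$ for all $\pmb a\ge\pmb0$.
\end{lemma}
\begin{proof}
Write $\pmb a=\sum_k(a_{(k)}-a_{(k+1)})\one_{S_k}$, where $S_k$ indexes the $k$ largest components, and use~\eqref{layer}.
\end{proof}

Let $p_{kj}$ be the probability that a uniformly random $\ell$-element subset of $[K]$ contains at least $j$ elements of $[k]$. Our guarantee is the number
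\begin{equation}
\label{defLambda}
\Lambda=\max_{k\in[K]}\ \frac1{W(k)}\sum_{j=1}^{\ell}W(m\,p_{kj}).
\end{equation}
The $p_{kj}$ are hypergeometric tail probabilities, so $\Lambda$ can be computed in polynomial time.

\begin{lemma}
\label{lemup}
Let $\pmb a\ge\pmb0$. Every balanced map $h$ satisfies $\Ow(\pmb a^h)\le\rho\ell\cdot\Ow(\pmb a)$. A uniformly random balanced map satisfies $\E[\Ow(\pmb a^h)]\le\Lambda\cdot\Ow(\pmb a)$.
\end{lemma}
\begin{proof}
We first note that
\begin{equation}
\label{rhoineq}
W(z/\ell)\le\rho\,W(z)\qquad\text{for } z\in[0,K].
\end{equation}
At multiples of $\ell$ this follows from the definition of $\rho$. Between consecutive multiples the left side is linear and the right side is concave.

By Lemma~\ref{lemind} it suffices to consider $\pmb a=\one_S$. Let $k=|S|$, and let $N_j$ be the number of groups containing at least $j$ elements of $S$. Then $\sum_{j\le\ell}N_j=k$. By~\eqref{layer}, concavity and~\eqref{rhoineq},
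\[
\Ow(\one_S^h)=\sum_{j=1}^\ell W(N_j)\le\ell\,W(k/\ell)\le\rho\ell\,W(k).
\]
For random $h$ we have $\E[N_j]=mp_{kj}$. Jensen's inequality gives $\E[\Ow(\one_S^h)]\le\sum_jW(mp_{kj})\le\Lambda W(k)$.
\end{proof}

The first claim of Lemma~\ref{lemup} is implicit in the proof of~\cite[Lemma~3]{CGKZ18}. The next lemma shows how much smaller the constant in the second claim can be.

\begin{lemma}
\label{lemLambda}
We have
\[
\gamma\le\Lambda\le\min\left\{\rho\ell,\quad \gamma+\sqrt{2\gamma L}+\frac L2,\quad \frac{2L}{\ln(1+L/\gamma)}\right\}.
\]
\end{lemma}
\begin{proof}
The term $k=K$ in~\eqref{defLambda} equals $\gamma$. Now fix any $k$. Since $\sum_jmp_{kj}=k$, concavity and~\eqref{rhoineq} give $\sum_jW(mp_{kj})\le\ell W(k/\ell)\le\rho\ell W(k)$. Hence $\Lambda\le\rho\ell$.

Put $\lambda=k/m$ and $\omega=W(\min\{k,m\})$. Since $\lambda W(m)=\gamma k/K$, we have
\begin{equation}
\label{omega}
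\omega\le W(k),\qquad \lambda\omega\le\gamma W(k).
\end{equation}
Let $H$ be the number of elements of $[k]$ in a random $\ell$-element subset of $[K]$. Any $j$ given elements all belong to this subset with probability at most $m^{-j}$. Therefore
\begin{equation}
\label{tail}
p_{kj}\le\E\binom Hj\le\frac{\lambda^j}{j!},
\end{equation}
and $\E[(1+\xi)^H]\le e^{\xi\lambda}$ for every $\xi>0$. Moreover, $mp_{kj}\le\min\{k,m\}$ and $w_1\le\omega$, so $W(mp_{kj})\le\omega\min\{1,mp_{kj}\}$. Markov's inequality now yields
\begin{align*}
\sum_jW(mp_{kj})&\le\omega\int_0^\infty\min\{1,m\Pr(H>z)\}\,dz\\
&\le\omega\int_0^\infty\min\{1,me^{\xi\lambda}(1+\xi)^{-z}\}\,dz=\omega\,\frac{\xi\lambda+L}{\ln(1+\xi)}.
\end{align*}
By~\eqref{omega}, $\Lambda\le(\xi\gamma+L)/\ln(1+\xi)$. The choice $\xi=L/\gamma$ gives the third bound. For the second, use $1/\ln(1+\xi)\le1/\xi+1/2$ and take $\xi=\sqrt{2L/\gamma}$.
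\end{proof}

\subsection{Aggregation algorithm}
\label{sec2-2}

The \textsc{Random Aggregation Algorithm} has three steps.
\begin{enumerate}
\item Choose a balanced map $h:[K]\to[m]$ uniformly at random.
\item For $r\in[m]$, form the cost vector $\sum_{k:h(k)=r}\pmb c_k$ and the weight $w_r/W(m)$.
\item Solve $\textsc{OWA}~\mathcal P$ with these $m$ cost vectors and $m$ weights, and return the solution $\overline{\pmb x}$ found.
\end{enumerate}
The reduced instance has the same type and size as the one in~\cite{CGKZ18}. We allow it to be solved approximately.

\begin{theorem}
\label{thmmain}
Suppose that the reduced instance is solved within a factor $\alpha\ge1$. Then $\Ow(\pmb F(\overline{\pmb x}))\le\alpha\rho\ell\cdot\mathrm{OPT}$ for every outcome of the random choice, and
\[
\E[\Ow(\pmb F(\overline{\pmb x}))]\le\alpha\Lambda\cdot\mathrm{OPT}\le\alpha\Big(\gamma+\sqrt{2\gamma L}+\frac L2\Big)\mathrm{OPT}.
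\]
\end{theorem}
\begin{proof}
The reduced objective equals $\Ow(\pmb F(\pmb x)^h)/W(m)$. Fix an optimal solution $\pmb x^*$ of the original instance. By Lemma~\ref{lemmerge} and the choice of $\overline{\pmb x}$,
\begin{equation}
\label{chain}
\Ow(\pmb F(\overline{\pmb x}))\le\Ow(\pmb F(\overline{\pmb x})^h)\le\alpha\cdot\Ow(\pmb F(\pmb x^*)^h).
\end{equation}
The vector $\pmb F(\pmb x^*)$ does not depend on $h$, so Lemmas~\ref{lemup} and~\ref{lemLambda} complete the proof.
\end{proof}

The proof uses only $\pmb F(\pmb x)\ge\pmb0$. It therefore also applies to the OWA of regrets studied in~\cite{BGKZ25}, if the regrets are summed within each group.

Let us compare the two guarantees for $\alpha=1$. For $m=1$ both equal $w_1K$. They also coincide whenever the maximum defining $\rho$ is attained at $k=m$, as it is for the maximum and the $p$-centra criteria. Consider instead the mixture
\begin{equation}
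\label{mix}
\Ow(\pmb a)=\theta\max_{k\in[K]}a_k+\frac{1-\theta}K\sum_{k\in[K]}a_k,\qquad\theta\in[1/m,1].
\end{equation}
Here $\rho\ge w_1/W(\ell)\ge\theta/(\theta+1/m)\ge1/2$, whereas $\gamma=1+\theta(\ell-1)$. For $m=\ell=\sqrt K$ and $\theta=1/m$ we get $\gamma\le2$, and so
\[
\rho\ell\ge\frac{\sqrt K}2,\qquad \Lambda\le\frac{2L}{\ln(1+L/2)}=O\Big(\frac{\log K}{\log\log K}\Big).
\]
Table~\ref{tab1} lists some values of these bounds.

\begin{table}[ht]
\caption{The two guarantees for criterion~\eqref{mix} with $m=\ell=\sqrt K$ and $\theta=1/m$.}\label{tab1}
\centering
\begin{tabular}{l|rrr}
$K$ & $10^4$ & $10^6$ & $10^8$\\ \hline
$\rho\ell$ is at least & $50$ & $500$ & $5000$\\
$\Lambda$ is at most & $8.4$ & $9.9$ & $11.3$
\end{tabular}
\end{table}

In this example the $\ell$-\textsc{Aggregation Algorithm} really does lose a factor $\sqrt K/2$, in whatever order the objectives are listed. Take two feasible solutions with cost vectors $\one$ and $(K/2,0,\dots,0)$. Their aggregated values are $1$ and $mW(\ell)/2<1$, so the second is chosen. Their true values are $1$ and $Kw_1/2\ge\sqrt K/2$. Hence shuffling the objectives is not enough, and the change of weights is needed. Theorem~\ref{thmdetlb} will show that randomization is needed as well, if only one instance is solved.

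\subsection{Deterministic aggregation}

Randomization can be traded for a larger number of reduced instances. We use the standard polynomial hash functions~\cite{WC81}.

\begin{theorem}
\label{thmdet}
Let $d\ge2$ be an integer. By solving at most $(2K)^d$ instances with $m$ objectives, each within a factor $\alpha$, one can deterministically find a solution of value at most $\alpha(4\gamma m^{1/d}+d)\,\mathrm{OPT}$.
\end{theorem}
\begin{proof}
Choose a prime $P\in[K,2K]$. Each polynomial $f$ of degree less than $d$ over $\mathbb F_P=\{0,\dots,P-1\}$ defines a map $h(i)=1+(f(i)\bmod m)$. Run Steps~2 and~3 for all these maps and return the solution with the smallest original objective value. Inequality~\eqref{chain} does not require $h$ to be balanced. By Lemma~\ref{lemind}, it therefore suffices to show that $\E[\Ow(\one_S^h)]\le(4\gamma m^{1/d}+d)W(|S|)$ for uniformly random $f$.

Let $k=|S|$, and define $N_j$, $\lambda$ and $\omega$ as before. The values of $h$ at any $d$ distinct points are independent, and each equals a given $r$ with probability at most $\lceil P/m\rceil/P\le2/m$. So $H=|S\cap h^{-1}(r)|$ satisfies $\E[H(H-1)\cdots(H-d+1)]\le(2\lambda)^d$. It follows that $\E[N_j]\le m(2\lambda/(j-d+1))^d$ for $j\ge d$. Since $N_j$ is an integer not exceeding $\min\{k,m\}$, we have $\E[W(N_j)]\le\omega\min\{1,\E[N_j]\}$. Thus
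\[
\E[\Ow(\one_S^h)]\le\omega\Big(d-1+\int_0^\infty\min\{1,m(2\lambda/z)^d\}\,dz\Big)
=\omega\Big(d-1+\frac{2d}{d-1}\lambda m^{1/d}\Big),
\]
and~\eqref{omega} gives the claim.
\end{proof}

For the weights of Table~\ref{tab1}, polynomially many instances thus give the ratio $O(K^\delta)$ for any fixed $\delta>0$. For arbitrary weights, $d$ of order $\log m$ gives the ratio $O(\gamma+\log m)$ with quasi-polynomially many instances.

\section{Lower bounds}
\label{sec3}

Fix $K=m\ell$ and a weight vector $\pmb w$. An \emph{$m$-objective algorithm} is given $\pmb c_1,\dots,\pmb c_K$ and $\pmb w$, but has access to $\X$ only through queries. A \emph{query} is a matrix $Q\in\R_+^{m\times n}$ together with a weight vector $\pmb v\in\R^m_+$. The answer is a minimizer of $\Ov(Q\pmb x)$ over $\X$, with ties broken arbitrarily. The queries may be random and may depend on earlier answers, and the algorithm outputs one of the answers. It has \emph{ratio $D$} if the expected value of its output is at most $D\cdot\mathrm{OPT}$ for every instance and every way of breaking ties.

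The algorithms of~\cite{KZ15,CGKZ18} for nonincreasing weights and those of Section~\ref{sec2} are of this kind. Note that the rows of $Q$ need not be combinations of the original cost vectors.

\subsection{Auxiliary results}

Let $A\in\R_+^{m\times K}$, and let $\pmb v\in\R_+^m$ be a weight vector. We call the pair $(A,\pmb v)$ \emph{dominating} if
\[
\Ow(\pmb b)\le\Ov(A\pmb b)\qquad\text{for all }\pmb b\in\R^K_+.
\]
Such a matrix $A$ has no zero column. We first construct instances on which every query behaves like a dominating pair. We then show that every dominating pair overestimates certain vectors.

Let $\epsilon\in(0,1/4)$, let $T\ge1$ be an integer, and put
\begin{equation}
\label{size}
t=\big\lceil2m\epsilon^{-3}\ln(3mKT/\epsilon)\big\rceil,\qquad n_0=2K^3t,\qquad n=Kn_0.
\end{equation}
Split $[n]$ into classes $C_1,\dots,C_K$ of size $n_0$, and let $\pmb c_k=\one_{C_k}$. For $\pmb a\in\{0,\dots,2K\}^K$, let $\pmb x^{\pmb a}$ be the random solution that selects $ta_k$ elements of each class $C_k$ uniformly at random. Then $\pmb F(\pmb x^{\pmb a})=t\pmb a$. For $\tau\in[1,K^2]$, define the nonempty set
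\[
\B_\tau=\{\pmb x\in\{0,1\}^n:\ \Ow(\pmb F(\pmb x))\ge(1-3\epsilon)t\tau\}.
\]
The feasible set will be $\B_\tau\cup\{\pmb x^{\pmb a}\}$.

\begin{lemma}
\label{lemhide}
For every query $(Q,\pmb v)$ there is a dominating pair $(A,\pmb v)$ with the following property. Whenever $\pmb a\in\{0,\dots,2K\}^K$ and $\tau\in[1,K^2]$ satisfy $\Ov(A\pmb a)\ge\tau$, we have
\[
\Pr\Big(\min_{\pmb x\in\B_\tau}\Ov(Q\pmb x)\le\Ov(Q\pmb x^{\pmb a})\Big)\ge1-\epsilon/T.
\]
\end{lemma}
\begin{proof}
Let $\theta_{rk}$ be the $\lceil\epsilon n_0/m\rceil$th largest of the numbers $Q_{ri}$, $i\in C_k$, and let
\[
M_{rk}=\frac1{n_0}\sum_{i\in C_k}\min\{Q_{ri},\theta_{rk}\}\ge\frac\epsilon m\,\theta_{rk}.
\]
Call $i\in C_k$ \emph{regular} if $Q_{ri}\le\theta_{rk}$ for all $r$. Each class has at least $(1-\epsilon)n_0$ regular elements.

Let $\pmb y$ minimize $\Ov(M\pmb y)$ subject to $\pmb y\ge\pmb0$ and $\Ow(\pmb y)=1$, and let $\zeta$ be the minimum. Note that $y_k\le1/w_1\le K$. If $\zeta>0$, put $A=M/\zeta$. Otherwise let $A$ be the all-ones matrix. In both cases $(A,\pmb v)$ is dominating, and $\Ov(A\pmb a)\ge\tau$ implies $\Ov(M\pmb a)\ge\zeta\tau$.

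We first bound the value of $\pmb x^{\pmb a}$ from below. Suppose that $a_k\ge1$ and $\theta_{rk}>0$. The sum of $\min\{Q_{ri}/\theta_{rk},1\}$ over the selected elements of $C_k$ has terms in $[0,1]$ and mean $ta_kM_{rk}/\theta_{rk}\ge\epsilon t/m$. The Chernoff bound is valid for sampling without replacement~\cite{H63}. So this sum is below $1-\epsilon$ times its mean with probability at most $\exp(-\epsilon^3t/(2m))\le\epsilon/(mKT)$. By a union bound, with probability at least $1-\epsilon/T$ we have $Q\pmb x^{\pmb a}\ge(1-\epsilon)tM\pmb a$, and hence
\begin{equation}
\label{hidden}
\Ov(Q\pmb x^{\pmb a})\ge(1-\epsilon)t\tau\zeta.
\end{equation}

It remains to find a member of $\B_\tau$ whose value is at most the right side of~\eqref{hidden}. Put $\pmb b=(1-\epsilon)t\tau\pmb y$, so that $b_k\le n_0$. For each $k$, consider the linear program
\[
\max\Big\{\sum_{i\in C_k}x_i:\ \sum_{i\in C_k}Q_{ri}x_i\le M_{rk}b_k\ \ (r\in[m]),\quad 0\le x_i\le1\ \ (i\in C_k)\Big\}.
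\]
Setting $x_i=b_k/n_0$ on the regular elements and $x_i=0$ elsewhere shows that its value is at least $(1-\epsilon)b_k$. An optimal vertex has at most $m$ fractional components. Rounding them down in every class gives $\pmb x\in\{0,1\}^n$ with $Q\pmb x\le M\pmb b$ and $\pmb F(\pmb x)+m\one\ge(1-\epsilon)\pmb b$. The first inequality gives $\Ov(Q\pmb x)\le(1-\epsilon)t\tau\zeta$. Since $m\le\epsilon t$, the second gives
\[
\Ow(\pmb F(\pmb x))\ge(1-\epsilon)^2t\tau-m\ge(1-3\epsilon)t\tau.
\]
So $\pmb x\in\B_\tau$.
\end{proof}

\begin{lemma}
\label{lemtransfer}
Let $\pmb a$ be a random vector in $\{0,\dots,2K\}^K$, and let $\tau\in[1,K^2]$. Suppose that $\Pr(\Ov(A\pmb a)<\tau)\le\eta$ for every dominating pair $(A,\pmb v)$. If an $m$-objective algorithm has ratio $D$ and makes at most $T$ queries on instances of size~\eqref{size}, then
\[
D\cdot\E[\Ow(\pmb a)]\ge(1-T\eta-\epsilon)(1-3\epsilon)\tau.
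\]
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm. Run it on $\X=\B_\tau$, answering each query with the lexicographically first minimizer. The queries of this run do not depend on $\pmb a$ or $\pmb x^{\pmb a}$. For each of them, Lemma~\ref{lemhide} shows that $\pmb x^{\pmb a}$ is strictly better than the answer with probability at most $\eta+\epsilon/T$.

Now run the algorithm on $\X=\B_\tau\cup\{\pmb x^{\pmb a}\}$. Answer each query with the lexicographically first minimizer over $\B_\tau$, unless $\pmb x^{\pmb a}$ is strictly better. With probability at least $1-T\eta-\epsilon$ the two runs coincide, and then the output has value at least $(1-3\epsilon)t\tau$. On the other hand, $\mathrm{OPT}\le t\cdot\Ow(\pmb a)$. Averaging over the instance and the random choices of the algorithm proves the lemma.
\end{proof}

The next lemma shows that a dominating pair must have large entries or large row sums, as measured by $\pmb v$. For a matrix $A$, let $\mu(A)$ be the $\lceil K/2\rceil$th smallest of its column maxima. At least $K/2$ columns have all entries at most $\mu(A)$, and at least $K/2$ columns have some entry at least $\mu(A)$.

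\begin{lemma}
\label{lempack}
If $(A,\pmb v)$ is dominating and $m^{-1/2}\le u\le1$, then
\[
W(mu^2)\le150\Big(\mu(A)\,V(mu)+\frac u\ell\,\Ov(A\one)\Big).
\]
\end{lemma}
\begin{proof}
We find about $mu^2$ columns that overlap little, and apply domination to their sum. Let $\mu=\mu(A)>0$, and let $J$ be the set of columns with all entries at most $\mu$. Put
\[
\beta_r=\mu+\frac u\ell(A\one)_r,\qquad B_{ri}=A_{ri}/\beta_r\qquad(r\in[m],\ i\in J).
\]
The entries of $B$ lie in $[0,1]$, and its row sums are at most $\ell/u$.

Form $U_0$ by taking each $i\in J$ independently with probability $\pi=u^2/(16\ell)$. Following~\cite{CQT20}, discard $i\in U_0$ if for some row $r$ the sum
\[
Z_{ri}=\sum_{i'\in U_0\setminus\{i\}:\ B_{ri'}\le B_{ri}}B_{ri'}
\]
exceeds $1$. Let $U$ be the set of remaining columns. The variable $Z_{ri}$ is independent of the event $i\in U_0$. Its mean is at most $u/16$ and its variance is at most $uB_{ri}/16$. By Chebyshev's inequality, $\Pr(Z_{ri}>1)\le uB_{ri}/4$. The entries of $B$ sum to at most $K/u$, so the expected number of discarded columns is at most $\pi K/4$. Put $y=mu^2\ge1$. Then $\pi K=y/16$ and
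\[
\E|U|\ge\pi K/2-\pi K/4=y/64.
\]
Every integer $j\ge0$ satisfies $\max\{j-y,0\}\le j(j-1)/(2y)$. Applying this to $j=|U_0|$ gives
\[
\E[\min\{|U|,y\}]\ge\frac y{64}-\frac{(\pi K)^2}{2y}=\frac{7y}{512}.
\]
Since $W(|U|)\ge W(y)\min\{|U|,y\}/y$, we obtain
\begin{equation}
\label{packlow}
\E[W(|U|)]\ge\tfrac7{512}W(mu^2).
\end{equation}

Let $\pmb z=B\one_U$. In each row, the largest entry over $U$ is at most $1$ and the others sum to at most $1$. Hence $\pmb z\in[0,2]^m$. By~\eqref{layer} and concavity, $\Ov(\pmb z)\le2V(\frac12\sum_rz_r)$. Since $\E[\sum_rz_r]\le mu/16$, this gives $\E[\Ov(\pmb z)]\le2V(mu)$. Furthermore, $(A\one_U)_r=\beta_rz_r$, so $A\one_U\le\mu\pmb z+(2u/\ell)A\one$. By domination,
\[
\E[W(|U|)]\le\E[\Ov(A\one_U)]\le2\mu V(mu)+\frac{2u}\ell\Ov(A\one).
\]
Together with~\eqref{packlow} and $1024/7<150$, this proves the lemma.
\end{proof}

We now show that the collisions counted by $\Lambda$ occur in every dominating pair.

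\begin{lemma}
\label{lemcoll}
Suppose that $\Lambda\ge66\gamma$, and let $k$ attain the maximum in~\eqref{defLambda}. Let $S$ contain each element of $[K]$ independently with probability $q=k/K$. Then every dominating pair $(A,\pmb v)$ satisfies
\[
\Pr\Big(\Ov\big(A(\one_S+q\one)\big)<\frac{\Lambda W(k)}{21600}\Big)\le\frac14e^{-\sqrt m/40}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lemLambda} gives $\Lambda\le2\gamma+L$. So $L\ge64$, that is, $m\ge e^{63}$. Put $\lambda=k/m=q\ell$, $i_0=\lceil2\lambda\rceil$ and
\[
u_i=\Big(\frac\lambda{12i}\Big)^i\qquad\text{for integers } i\ge i_0.
\]
Then $u_i\le24^{-i}$, $u_{i+1}\le u_i/24$ and $u_{i_0}\le\lambda/12$. In particular, $\sum_iu_i\le\lambda$. Let
\[
I=\{i:\ i_0\le i\le\ell/8,\ mu_i^2\ge1\}.
\]
For $i\in I$ we have $m^{-1/2}\le u_i\le24^{-i}$, so $|I|\le\ln m$.

We first show that the indices in $I$ account for a constant fraction of $\Lambda W(k)=\sum_{j\le\ell}W(mp_{kj})$. By~\eqref{omega}, the terms with $j<8i_0$ sum to at most $8(2\lambda+1)\omega\le24\gamma W(k)$. For $8i_0\le j\le\ell$, put $i=\lfloor j/8\rfloor$. By~\eqref{tail},
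\[
p_{kj}\le p_{k,8i}\le\Big(\frac{e\lambda}{8i}\Big)^{8i}\le u_i^2,
\]
because $(e/8)^4<1/12$ and $\lambda/i<1$. Each $i$ arises from at most eight values of $j$. The indices $i$ with $mu_i^2<1$ contribute at most $8w_1(1+24^{-2}+24^{-4}+\cdots)\le9\gamma W(k)$. Therefore
\[
\Lambda W(k)\le33\gamma W(k)+8\sum_{i\in I}W(mu_i^2).
\]
As $\Lambda\ge66\gamma$, the last sum is at least $\Lambda W(k)/16$. We apply Lemma~\ref{lempack} to each of its terms. With $\mu=\mu(A)$, this gives
\begin{equation}
\label{split}
\Lambda W(k)\le2400\Big(\mu\sum_{i\in I}V(mu_i)+q\cdot\Ov(A\one)\Big).
\end{equation}

Next we bound $\Ov(A\one_S)$ from below. Assign each column having an entry at least $\mu$ to one row in which it has such an entry. Cut the columns assigned to each row into blocks of size $s=\lceil\ell/4\rceil$, leaving fewer than $\ell/4$ of them unused. The blocks cover at least $K/4$ columns, so there are at least $m/4$ blocks. Keep $\lceil m/4\rceil$ of them, and let $Y_b$ be the number of elements of $S$ in block $b$. The $Y_b$ are independent and binomial with parameters $s$ and $q$. The $r$th component of $A\one_S$ is at least $\mu$ times the sum of the $Y_b$ over the blocks of row $r$. Lemma~\ref{lemmerge}, applied to $\pmb v$, and~\eqref{layer} give
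\[
\Ov(A\one_S)\ge\mu\cdot\Ov(\pmb Y)=\mu\sum_{i\ge1}V(N_i),\qquad\text{where } N_i=|\{b:Y_b\ge i\}|.
\]

Let $i\in I$. Then $2\lambda\le i\le\ell/8$, so $i\le s$ and $q\le1/16$. Also $\lambda/4\le sq\le\lambda$. Hence
\[
\Pr(Y_b\ge i)\ge\binom siq^i(1-q)^s\ge\Big(\frac{sq}i\Big)^ie^{-2sq}\ge\Big(\frac\lambda{4ei}\Big)^i\ge u_i.
\]
Thus $N_i$ is binomial with mean at least $mu_i/4\ge\sqrt m/4$. By the Chernoff bound, $\Pr(N_i<mu_i/8)\le e^{-\sqrt m/32}$. The probability that this happens for some $i\in I$ is at most $e^{-\sqrt m/32}\ln m\le\frac14e^{-\sqrt m/40}$, as $m\ge e^{63}$.

Outside this event, $\Ov(A\one_S)\ge\frac\mu8\sum_{i\in I}V(mu_i)$. Then~\eqref{split} and monotonicity give
\[
\Lambda W(k)\le2400\big(8\cdot\Ov(A\one_S)+\Ov(qA\one)\big)\le21600\cdot\Ov\big(A(\one_S+q\one)\big).\qedhere
\]
\end{proof}

\subsection{Optimality of random aggregation}

We begin with the bound $\gamma$, which holds even for a very large number of queries.

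\begin{theorem}
\label{thmgamma}
Let $\epsilon\in(0,1/4)$. An $m$-objective algorithm that makes at most $T$ queries on instances with $n=O(K^5\epsilon^{-3}\log(KT/\epsilon))$ variables, as given by~\eqref{size}, has ratio at least $(1-4\epsilon)\gamma$.
\end{theorem}
\begin{proof}
Let $(A,\pmb v)$ be dominating. The linear program $\max\{\one^T\pmb y:A\pmb y\le A\one,\ \pmb y\ge\pmb0\}$ is bounded, since $A$ has no zero column. Its value is at least $K$, and an optimal vertex $\pmb y$ has at most $m$ positive components. By domination and Chebyshev's sum inequality,
\[
\Ov(A\one)\ge\Ov(A\pmb y)\ge\sum_{r\in[m]}w_ry_{(r)}\ge\frac{W(m)}m\,\one^T\pmb y\ge\gamma.
\]
Apply Lemma~\ref{lemtransfer} with $\pmb a=\one$, $\tau=\gamma$ and $\eta=0$.
\end{proof}

So, for fixed $K$, any ratio below $\gamma$ requires exponentially many queries in $n$. When $\gamma/L\to\infty$, the ratio in Theorem~\ref{thmmain} is $(1+o(1))\gamma$, and even its leading constant is optimal. The next theorem covers all weights. It applies in particular to every algorithm that solves a single reduced instance.

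\begin{theorem}
\label{thmopt}
For every $K=m\ell$ and every weight vector $\pmb w$, an $m$-objective algorithm that makes at most $e^{\sqrt m/40}$ queries has ratio at least $10^{-5}\Lambda$.
\end{theorem}
\begin{proof}
Let $D$ be the ratio and $T\le e^{\sqrt m/40}$ the largest number of queries, and take $\epsilon=1/10$. If $\Lambda\le21600\gamma$, then Theorem~\ref{thmgamma} gives $D\ge0.6\gamma\ge10^{-5}\Lambda$.

Otherwise, take $k$ and $S$ as in Lemma~\ref{lemcoll}, and put
\[
\pmb a=K\one_S+k\one,\qquad \tau=\frac{K\Lambda W(k)}{21600}.
\]
Then $\tau\in[1,K^2]$, because $1\le KW(k)\le K$ and $21600\le\Lambda\le K$. By concavity,
\[
\E[\Ow(\pmb a)]=K\,\E[W(|S|)]+k\le2KW(k).
\]
By Lemma~\ref{lemcoll}, the hypothesis of Lemma~\ref{lemtransfer} holds with $T\eta\le1/4$. Hence $D\ge0.65\cdot0.7\cdot\Lambda/43200\ge10^{-5}\Lambda$.
\end{proof}

Finally, we show that one deterministic query cannot match Theorem~\ref{thmmain} in general. The proof uses a standard relation between trace and rank (see, e.g.,~\cite{A09}).

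\begin{theorem}
\label{thmdetlb}
A deterministic $m$-objective algorithm that makes one query has ratio at least $\Delta=\sqrt\ell\,w_1/\|\pmb w\|_2$.
\end{theorem}
\begin{proof}
We may assume that $\Delta\ge1$. Use the costs defined after~\eqref{size}, with $T=1$. They determine the query, and we let $(A,\pmb v)$ be the pair given by Lemma~\ref{lemhide}. Let $D'$ be the maximum of $\Ov(A\one_S)/W(|S|)$ over nonempty $S\subseteq[K]$. We claim that $D'\ge\Delta$.

For each $k$, choose a permutation $\pmb z_k$ of $\pmb v$ with $\pmb z_k^TA\one_{\{k\}}=\Ov(A\one_{\{k\}})\ge w_1$. The $K\times K$ matrix $R$ with rows $\pmb z_k^TA$ has rank at most $m$ and trace at least $Kw_1$. The trace is at most the sum of the singular values, which is at most $\sqrt m\,\|R\|_F$. So some row $\pmb b^T=\pmb z_k^TA$ has $\|\pmb b\|_2\ge\sqrt\ell\,w_1$. By Lemma~\ref{lemind} and the Cauchy--Schwarz inequality,
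\[
\|\pmb b\|_2^2=\pmb z_k^TA\pmb b\le\Ov(A\pmb b)\le D'\cdot\Ow(\pmb b)\le D'\|\pmb w\|_2\|\pmb b\|_2.
\]
This proves the claim.

Take $S$ attaining $D'$, and put $\pmb a=K\one_S$ and $\tau=\Delta KW(|S|)\in[1,K^2]$. By Lemma~\ref{lemhide}, for some outcome of $\pmb x^{\pmb a}$ the query on $\X=\B_\tau\cup\{\pmb x^{\pmb a}\}$ can be answered by a member of $\B_\tau$. Since $\mathrm{OPT}\le tKW(|S|)$, the ratio is at least $(1-3\epsilon)\Delta$. Now let $\epsilon\to0$.
\end{proof}

For the weights of Table~\ref{tab1} we have $\|\pmb w\|_2^2\le w_1^2+1/K\le2w_1^2$. Every deterministic reduction to one instance with $\sqrt K$ objectives therefore loses a factor of at least $K^{1/4}/\sqrt2$, while the random one loses $O(\log K/\log\log K)$.

\section{Conclusions}

Summing the objectives over random groups and keeping the $m$ largest weights gives a reduced OWA problem with expected ratio at most $\Lambda$. This guarantee is never worse than $\rho\ell$ and can be better by a factor of nearly $\sqrt K$. For every nonincreasing weight vector it is optimal up to an absolute constant among $m$-objective algorithms with at most $e^{\sqrt m/40}$ queries. It is asymptotically optimal when $\gamma$ is large compared with $\ln(em)$.

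We have not tried to optimize the constant in Theorem~\ref{thmopt}. The lower bounds concern general feasible sets accessed through a solver, so they leave room for algorithms that exploit the structure of a particular problem. It remains open whether polynomially many explicitly constructed deterministic queries attain the ratio $O(\Lambda)$. We have also not tested the new aggregation experimentally.

\end{document}
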